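# The Price of Robustness in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that there are data on which a variational autoencoder (VAE) can learn only by being vulnerable to attack. Specifically, we construct smooth distributions on $\mathbb R^d$ that are well specified for the Gaussian likelihood and have total correlation of order $d$. On these data, the fraction of the total correlation captured by the ELBO is at most the probability that a perturbation of norm $O(1/\sqrt d)$ moves the reconstruction by $\Omega(\sqrt d)$, up to an arbitrarily small error. This holds for every prior, encoder, decoder and latent dimension. In particular, a Lipschitz-constrained VAE does essentially no better than a model with independent coordinates until the product of its Lipschitz constants is of order $d$. We then show that order $d$ suffices for all data with bounded fourth moments, so this threshold is sharp. A similar barrier holds for the continuous Bernoulli likelihood, whereas binary data with a Bernoulli likelihood have none.

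## 1 INTRODUCTION

Variational autoencoders (Kingma and Welling, 2013) learn a generative model together with an encoder. Like other neural networks they can be attacked: a small change of the input may cause a large change of the reconstruction (Tabacof et al., 2016).

Barrett et al. (2022) showed how to exclude such attacks before training. If the decoder is $a$-Lipschitz and the encoder mean is $b$-Lipschitz, they certify that reconstructions move by at most $r$, with a chosen probability, under perturbations of norm up to about $r/(ab)$. Their experiments also show a cost. As the constants decrease, reconstructions worsen, and the constrained encoders drift away from the prior.

This leaves open how much of the cost is unavoidable. One might expect it to vanish as the constants grow, since a discontinuity can usually be replaced by a steep ramp that affects little of the data. The usual impossibility arguments for classifiers do not contradict this. They rely on discrete outputs, whereas an autoencoder may be as smooth as the identity.

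We prove that the cost need not vanish. On suitable data, a robust VAE learns almost none of the dependence between coordinates, although an unconstrained VAE learns almost all of it. The transition occurs when $ab$ is of order $d$. At that point the certified margin is $O(1/\sqrt d)$, even if $r$ is as large as the norm of a typical input.

In summary, we a) bound what any VAE can learn on these data by its probability of being attacked; b) deduce that in the worst case a near-optimal ELBO requires $ab=\Omega(d)$; and c) show that $ab=O(d)$ always suffices, and that dimension-free constants suffice for binary data.

## 2 BACKGROUND

### 2.1 VAEs

Let $X\sim P$ be a data point in $\mathbb R^d$. Norms are Euclidean and logarithms are natural. A *VAE* consists of a prior $p$ on a latent space, an encoder $q(\cdot|x)$ and a decoder $g$. The encoder is sampled as $z=\mathrm{enc}(x,\xi)$, where the noise $\xi$ is independent of the input. The *reconstruction* is $f(x,\xi)=g(\mathrm{enc}(x,\xi))$. We assume only measurability, so learned priors, hierarchies and discrete latents are all included.

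Unless stated otherwise, the likelihood is $p(x|z)=\mathcal N(x;g(z),I)$. Rescaling the data covers any other fixed variance, and any fixed weight on the KL term. With $Z=\mathrm{enc}(X,\xi)$, the ELBO is
$$\mathcal L=\mathbb E\log p(X|Z)-\mathbb E\,\mathrm{KL}\big(q(\cdot|X)\,\|\,p\big).$$

Write $h$ for entropy, differential or discrete as appropriate. The *gap* $-h(X)-\mathcal L$ equals the KL divergence of the law of $(X,Z)$ from the model's joint law, and so is nonnegative.

The best model with independent coordinates has expected log likelihood $-\sum_ih(X_i)$. We measure learning against this baseline, through the *gain* $\mathcal G$ and the *total correlation* $T$:
$$\mathcal G:=\mathcal L+\sum_ih(X_i),\qquad T:=\sum_ih(X_i)-h(X).$$
The gap is $T-\mathcal G$. Thus $\mathcal G/T\le1$ is the fraction of the dependence that the VAE captures.

### 2.2 Defining Robustness In VAEs

We use the criterion of Camuto et al. (2020), which is the one Barrett et al. certify.

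**Definition 2.1** ($(r,\epsilon)$-robustness margin). Let $\xi,\xi'$ be independent. The margin $R^{(r,\epsilon)}(x)$ is the largest $R$ such that $\mathbb P[\|f(x+\delta,\xi')-f(x,\xi)\|\le r]>\epsilon$ whenever $\|\delta\|<R$.

The next notion lets us treat margins, attacks and Lipschitz constraints together.

**Definition 2.2** (stable event). A set $\mathcal E$ of pairs $(x,\xi)$ is *$(t,r)$-stable* if $\|f(x,\xi)-f(x',\xi)\|\le r$ whenever $(x,\xi),(x',\xi)\in\mathcal E$ and $\|x-x'\|\le t$. We write $\mathbb P[\mathcal E]$ for the probability that $(X,\xi)\in\mathcal E$.

### 2.3 Lipschitz Continuity

Following Barrett et al., a *Lipschitz-VAE* has prior $\mathcal N(0,I_k)$ and encoder $\mathrm{enc}(x,\xi)=\mu(x)+\sigma(x)\odot\xi$, with $\xi\sim\mathcal N(0,I_k)$. The maps $g$, $\mu$ and $\sigma$ are $a$-, $b$- and $c$-Lipschitz respectively. For constant $\sigma$ and $\epsilon>0$, the global margin certified by their bound is at most $r/(ab)$.

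## 3 THE LIMITS OF ROBUST VAES

### 3.1 Bounding The Gain

Our main result says that a VAE earns almost none of its gain where it is stable.

**Theorem 1 (Gain Bound).** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $d$, there is a random vector $X=Y+N$ in $\mathbb R^d$ with the following properties. The noise $N\sim\mathcal N(0,I)$ is independent of $Y$, $\mathbb E\|X\|^4\le Cd^2$, and $T\ge d/C$. For every VAE and every $(C/\sqrt d,\ \sqrt d/C)$-stable event $\mathcal E$,*
$$\frac{\mathcal G}{T}+\mathbb P[\mathcal E]\le1+\eta .$$

*Proof.* See Appendix A.2.

The likelihood is well specified for these data. Taking $Z=Y$, the identity decoder and the exact posterior gives $\mathcal G=T$.

In the construction, $Y$ lies on a shifted integer lattice and the parities of its coordinates satisfy a sparse system of checks. The proof has three parts. First, a change of measure bounds the gain by the bias with which the *reconstruction* satisfies the checks. Second, the reconstructions with any noticeable bias form clusters, only boundedly many of which are close to one another. Third, the ELBO forces the chosen cluster to be correlated with $N$, so that given $Y$ each cluster is chosen with exponentially small probability. A VAE that learns therefore acts like a classifier with exponentially many classes, and Gaussian isoperimetry applies.

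### 3.2 Bounding The $(r,\epsilon)$-Robustness Margin

Three choices of $\mathcal E$ give the following consequences.

**Corollary 2 (Robustness Bounds).** *For the data and the constant $C$ of Theorem 1:*

*(i) Every VAE satisfies*
$$\frac{\mathcal G}{T}\le\eta+\mathbb P\Big[\sup_{\|\delta\|\le C/\sqrt d}\|f(X+\delta,\xi)-f(X,\xi)\|>\sqrt d/C\Big].$$

*(ii) For $r\le\sqrt d/(10C)$ and $\epsilon\in[1/2,1)$, every VAE satisfies*
$$\frac{\mathcal G}{T}+\epsilon\,\mathbb P\big[R^{(r,\epsilon)}(X)\ge C/\sqrt d\,\big]\le1+\eta .$$

*(iii) Every Lipschitz-VAE with $a\big(b+c\sqrt{2\log(2k/\eta)}\big)\le d/C^2$ has $\mathcal G\le2\eta T$.*

*Proof.* See Appendix A.3.

Parts (i) and (ii) concern the actual behavior of the model, so better certificates cannot avoid them. A VAE with a near-optimal ELBO can be attacked at almost every data point. The perturbation has root mean square $O(1/d)$ per coordinate, and the damage has root mean square $\Omega(1)$. By (iii), a Lipschitz-VAE with constant $\sigma$ and $\mathcal G>2\eta T$ has certified margin below $C^2r/d$, for every $r$.

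Theorem 1 also applies to lossy compression. Suppose that $\hat X=f(X,\xi)$ is $(d/C^2)$-Lipschitz in $X$ for each $\xi$, and that $\mathbb E\|X-\hat X\|^2\le d$. Take $Z=\hat X$, with its own law as prior. The theorem gives
$$I(X;\hat X)\ge I(X;Y)+(1-\eta)T.$$
Since $Y$ has distortion exactly $d$, all such compressors miss Shannon's rate–distortion limit by a fixed number of nats per coordinate.

### 3.3 A Bound For The Continuous Bernoulli Likelihood

The experiments of Barrett et al. use the continuous Bernoulli likelihood (Loaiza-Ganem and Cunningham, 2019). Here $g$ takes values in $(0,1)^d$. Given $z$, the coordinates are independent, with densities on $[0,1]$ proportional to $e^{\vartheta_ix_i}$, where $\vartheta_i=\operatorname{logit}g_i(z)$.

**Theorem 3 (Continuous Bernoulli Bound).** *For every $\eta\in(0,1)$ there is a constant $C$ such that, for all sufficiently large $d$, some finite mixture of product continuous Bernoulli distributions has the following property. If a VAE with this likelihood has gap at most $d/C$, then each of its $(C/\sqrt d,\sqrt d/C)$-stable events has probability at most $\eta$.*

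*Proof.* See Appendix A.4.

With constant $\sigma$, the gap on these data therefore exceeds $d/C$ whenever $ab\le d/C^2$.

## 4 CONSTRUCTIONS

We now show that the threshold in Corollary 2 cannot be raised, whatever the data.

**Theorem 4 (Matching Construction).** *For all $B\ge1$ and $\eta>0$ there is a constant $C'$ such that the following holds for all sufficiently large $d$. Let $\mathbb E\|X\|^4\le Bd^2$, and let $\mathcal L$ be the ELBO of any VAE for $X$. Then some Lipschitz-VAE with $\sigma\equiv1$, $k\le C'd$, $a\le C'$ and $b\le C'd$ has ELBO at least $\mathcal L-\eta d$.*

*Proof.* See Appendix A.6.

On the data of Theorem 1, this gives $\mathcal G\ge(1-\eta)T$ with $ab=O(d)$. Hence, for small fixed $\eta$, the least product $ab$ that captures half of the total correlation with constant $\sigma$ is $\Theta(d)$. The decoder in this construction has a dimension-free constant.

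The barrier depends on the noise in the likelihood. It disappears when the decoder can reproduce a data point exactly.

**Theorem 5 (Binary Data).** *Let $M\ge10$ and $d\ge M^3$. For every distribution on $\{0,1\}^d$ there is a Lipschitz-VAE with Bernoulli likelihood, $\sigma\equiv1$ and $a,b\le M$ whose gap is $O(d\log^2M/M)$. For all $x\in\mathbb R^d$, all $r$ and all $\epsilon<1-4e^{-d/M^2}$, it satisfies*
$$R^{(r,\epsilon)}(x)\ge r-O(\sqrt d\log M/M).$$
*The implied constants are absolute.*

*Proof.* See Appendix A.7.

Both theorems construct Lipschitz maps. Spectrally constrained networks approximate such maps on compact sets (Goujon, 2026; Murari et al., 2026), but we make no claim about network size.

## 5 RELATED WORK

**Robustness In VAEs.** Camuto et al. (2020) and Barrett et al. (2022) bound the margin from below. To our knowledge, no earlier result exhibits a loss of ELBO per coordinate that persists however large a dimension-free Lipschitz constant is allowed.

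**Lipschitz Generative Models.** Salmona et al. (2022) use Gaussian isoperimetry to show that a Lipschitz image of a Gaussian fits multimodal data poorly. That obstruction concerns the decoder and the Gaussian prior, and it weakens as the Lipschitz constant grows. Ours holds for every prior and does not weaken until the constant is of order $d$.

**Adversarial Examples In Classifiers.** Fawzi et al. (2018) show that classifiers on smoothly generated data are fragile, and increasingly so as the number of classes grows. The isoperimetric step in Lemma 7 adapts their argument. What is new here is that the ELBO forces a model with continuous outputs into this situation.

**Overlap Gaps.** The use of clustering to rule out stable algorithms goes back to Gamarnik and Sudan (2014). It has been applied to Lipschitz optimization algorithms (Huang and Sellke, 2022) and to sampling (El Alaoui et al., 2022). Those results average over problem instances. Here the distribution is fixed, and the VAE may depend on it arbitrarily. Our data are built from the sparse parity checks of Gallager (1963). Lemma 7 uses the Johnson bound argument, and Lemma 8 uses the inductive method of Dobrushin (1996).

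**Stable Compression.** Montanari and Mossel (2008) and Wen and Gohari (2026) study source codes with stable encoders. Ozyilkan et al. (2024) trace failures of neural compressors to the difficulty of learning discontinuous maps. Our constructions combine orthogonal signaling with the functional representation of Li and El Gamal (2018). They also use random projection followed by Lipschitz extension, as in Cohen et al. (2022).

## 6 CONCLUSION

We have shown that robustness can cost a VAE almost everything it could learn about the dependence in its data. In the worst case, the product of Lipschitz constants needed for a near-optimal Gaussian ELBO is of order $d$.

The hard distributions are constructed, and the constant $C$ is very large, so the results do not quantify the cost on natural images. Theorem 1 also keeps the variance of the likelihood fixed. Theorem 5 suggests that a sharper likelihood is the natural way around the barrier.

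## A PROOFS

Besides the inequalities of Hoeffding, McDiarmid, Efron–Stein and Pinsker, we use four standard facts.

- *Gaussian isoperimetry.* If a set has standard Gaussian measure $\Phi(-y)$, its open $s$-neighborhood has measure at least $\Phi(-y+s)$.
- *Kirszbraun's theorem.* A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
- *Johnson–Lindenstrauss.* Any $n$ points of a Hilbert space map linearly into dimension $O(\gamma^{-2}\log n)$, with distances preserved up to a factor $1\pm\gamma$.
- *Entropy inequality.* If $\mathbb E_{Q_0}e^{uW}\le e^{u^2v/2}$ for all real $u$, then
$$\mathbb E_Q|W|\le\sqrt{2v\,(\mathrm{KL}(Q\|Q_0)+\log2)}.\tag{1}$$

Sets defined by quantifying over perturbations are universally measurable, so their probabilities are defined.

In A.1–A.4, $w$ is a sufficiently large integer, and $d$ is sufficiently large in terms of all other parameters. The symbol $O(\cdot)$ hides absolute constants. Scalar functions and products act on vectors coordinatewise. Put
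$$\rho=w^{-3/4},\qquad\theta=3w^{-1/20},\qquad\omega(v)=\tfrac12\Big(1-\tfrac1d\sum_iv_i\Big).$$

### A.1 The Parity Checks

Given *checks* $I_1,\dots,I_m\subset[d]$, write $v^I=\prod_{i\in I}v_i$, $\chi_j(v)=v^{I_j}$ and $\bar\chi=\frac1m\sum_j\chi_j$. For $S\subset[m]$, let $\partial S$ be the set of coordinates that lie in an odd number of the checks in $S$.

**Lemma 6 (Checks).** *There are $m$ checks of size $w$, with $d/(2\sqrt w)\le m\le d/\sqrt w$, such that:*

*(a) each coordinate lies in at most $w$ checks;*

*(b) $|\partial S|\ge1.2w+c_0\sqrt w\,|S|$ whenever $|S|\ge2$, for an absolute constant $c_0>0$;*

*(c) $\bar\chi(v)\le\theta^2/2$ for all $v\in[-1,1]^d$ with $\rho\le\omega(v)\le20\rho$.*

*Proof.* Draw $m_0=\lfloor d/\sqrt w\rfloor$ tuples, each of $w$ independent uniform coordinates. For now, count coordinates with multiplicity.

*Obtaining (b).* Let $|S|=j$, $n=wj$ and $c_1=2^{-20}$. Suppose first that $n\le c_1d$. The probability that at least $n/10$ of the $n$ draws repeat an earlier one is at most $2^n(n/d)^{n/10}\le(n/d)^{n/20}$. If fewer repeat, then $|\partial S|\ge0.8n$. Since $\binom{m_0}{j}\le(e\sqrt w\,d/n)^j$, the total failure probability is at most
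$$\sum_{1\le j\le c_1d/w}\big[e\sqrt w\,(wj/d)^{w/20-1}\big]^j.$$
Each bracket is at most $1/2$ and tends to zero for fixed $j$. The sum therefore tends to zero as $d\to\infty$.

Now suppose that $n>c_1d$. Let $s$ be uniform on $\{\pm1\}^d$. By Fourier inversion, $\partial S$ equals any given set with probability at most
$$\mathbb E\Big|\tfrac1d\sum_is_i\Big|^n\le2e^{-d/8}+2^{-n}\le3\cdot2^{-c_1d}.$$
Choose an absolute $c_2\in(0,1/2)$ such that at most $2^{c_1d/4}$ subsets of $[d]$ have size below $c_2d$. There are at most $2^{m_0}\le2^{c_1d/4}$ sets $S$. With probability tending to one, all those in this case satisfy $|\partial S|\ge c_2d\ge c_2\sqrt w|S|$.

In both cases $|\partial S|\ge\max(1.6w,\ c_2\sqrt w|S|)$ for $|S|\ge2$. This gives (b) with $c_0=c_2/4$.

*Obtaining (a) and (c).* Fix $s\in\{\pm1\}^d$ with $\rho/2\le\omega(s)\le21\rho$. Then $\mathbb E\chi_j(s)=(1-2\omega(s))^w\le e^{-\rho w}$. By Hoeffding's inequality, $\bar\chi(s)$ exceeds its mean by $w^{-1/10}$ with probability at most $\exp(-dw^{-7/10}/4)$. There are only $\exp(O(dw^{-3/4}\log w))$ such $s$. With probability tending to one, this happens for none of them.

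Delete every tuple that repeats a coordinate, or that contains a coordinate drawn at least $w$ times by the other tuples. The number of those draws is binomial with mean at most $\sqrt w$. The expected deleted fraction is thus at most $we^{-w}+o(1)$, so with probability at least $1/2$ the deleted fraction is at most $1/w$. Deletion gives (a), preserves (b), and leaves $\bar\chi(s)\le2w^{-1/10}$ for all the $s$ above.

Finally, given $v$ as in (c), let $s$ have independent $\pm1$ coordinates with mean $v$. Then $\bar\chi(v)=\mathbb E\bar\chi(s)\le2w^{-1/10}+2e^{-\rho^2d/2}\le\theta^2/2$. ∎

Fix these checks, and let $\mathcal U=\{u\in[-1,1]^d:\bar\chi(u)\ge\theta\}$.

**Lemma 7 (Fragility).** *(a) Every $u\in\mathcal U$ has $\|u\|^2\ge(1-2\rho)d$.*

*(b) Let $N\sim\mathcal N(0,I_d)$ and $\zeta(n)=(\zeta_i(n_i))_i$, where $|\zeta_i|\le2$ and $\mathbb E\zeta_i(N_i)=0$. Let $\alpha\ge8\sqrt\rho$ and $t\le1$. Suppose that $U:\mathcal A\to\mathcal U$, with $\mathcal A\subset\mathbb R^d$, satisfies*
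$$\langle\zeta(n),U(n)\rangle\ge\alpha d,\qquad\|U(n)-U(n')\|\le4\sqrt{\rho d}\ \text{ whenever }\|n-n'\|\le t.$$
*Then $\mathbb P[N\in\mathcal A]\le2\theta^{-2}e^{-\alpha t\sqrt d/10}$.*

*Proof.* (a) Jensen's inequality gives $\bar\chi(u^2)\ge\theta^2$. If $\omega(u^2)>\rho$, raise the coordinates of $u^2$ toward $1$ until $\omega=\rho$. This does not decrease $\bar\chi$, which contradicts Lemma 6(c). Hence $\omega(u^2)\le\rho$.

(b) We first claim that any $J$ points of $\mathcal U$ with pairwise distances in $[2\sqrt{\rho d},8\sqrt{\rho d}]$ satisfy $J\le2/\theta^2$. For two of them,
$$\omega(uu')=\frac{\|u-u'\|^2}{4d}+\frac{\omega(u^2)+\omega(u'^2)}2\in[\rho,17\rho].$$
The vectors $(\chi_j(u))_j/\sqrt m$ therefore have pairwise inner products at most $\theta^2/2$. They have norm at most $1$, and inner product at least $\theta$ with $(1,\dots,1)/\sqrt m$. Considering their sum gives $J^2\theta^2\le J+J^2\theta^2/2$, which proves the claim.

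Take a maximal $2\sqrt{\rho d}$-separated subset $\{u_l\}$ of $\mathcal U$. Partition $\mathcal A$ into sets $\mathcal A_l$ on which $\|U-u_l\|\le2\sqrt{\rho d}$. On $\mathcal A_l$ we have $\langle\zeta,u_l\rangle\ge\alpha d-4\sqrt\rho\,d\ge\alpha d/2$. Hoeffding's inequality gives $\mathbb P[N\in\mathcal A_l]\le e^{-\alpha^2d/32}$.

Write this probability, when positive, as $\Phi(-y)$. For large $d$ we have $y-t/2\ge\alpha\sqrt d/5$. Since $\Phi'(v)\ge v\,\Phi(-v)$, isoperimetry shows that the open $t/2$-neighborhood of $\mathcal A_l$ has measure at least $e^{\alpha t\sqrt d/10}\,\mathbb P[N\in\mathcal A_l]$.

If the neighborhoods of $\mathcal A_l$ and $\mathcal A_{l'}$ meet, then $\|u_l-u_{l'}\|\le8\sqrt{\rho d}$. By the claim, each point lies in at most $2/\theta^2$ of the neighborhoods. Summing over $l$ finishes the proof. ∎

Define $\Xi(v)=\sum_{S\subset[m]}v^{\partial S}$.

**Lemma 8 (Expansion).** *Fix $\lambda_1<1$, and let $w$ be large in terms of $\lambda_1$. For $0<\ell\le\lambda_1$ and $v\in[-\ell,\ell]^d$, we have $\Xi(v)>0$ and*
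$$\log\Xi(v)\le m\bar\chi(v)+m\ell^{1.2w}.$$
*Changing one coordinate of $v$ within $[-\ell,\ell]$ changes $\log\Xi$ by at most $1$.*

*Proof.* For $A\subset[m]$, put $\Xi_A=\sum_{S\subset A}v^{\partial S}$. We show by induction on $|A|$ that $\Xi_A>0$ and
$$\big|\Xi_A/\Xi_{A\setminus j}-1-\chi_j(v)\big|\le\ell^{1.2w}\qquad(j\in A).\tag{2}$$

Call two checks adjacent if they intersect. Let $S^+$ consist of $S$ and its neighbors, so that $|S^+|\le w^2|S|$. Splitting off the connected component of $j$ gives
$$\frac{\Xi_A}{\Xi_{A\setminus j}}=1+\sum_{\substack{j\in S\subset A\\S\text{ connected}}}v^{\partial S}\,\frac{\Xi_{A\setminus S^+}}{\Xi_{A\setminus j}}.$$
By induction, the last ratio lies between $\exp(\pm3w^2\ell^w|S|)$. The term $S=\{j\}$ is thus $\chi_j(v)+O(w^2\ell^{2w})$. At most $(ew^2)^n$ connected sets of size $n$ contain $j$. By Lemma 6(b), the other terms have total absolute value at most
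$$\ell^{1.2w}\sum_{n\ge2}\big(2ew^2\lambda_1^{c_0\sqrt w}\big)^n\le\tfrac12\ell^{1.2w}.$$
This proves (2), and with it positivity.

Adding the checks one at a time and using $\log(1+x)\le x$ gives the upper bound. Removing the checks that contain $i$ changes $\log\Xi$ by at most $3w\ell^w\le1/2$, and leaves a quantity independent of $v_i$. This gives the last assertion. ∎

### A.2 Proof Of Theorem 1

**One coordinate.** Let $Y_1\in\mathbb Z+\frac12$ have probabilities proportional to $e^{-|y|/R}$, and let $X_1=Y_1+N_1$. Define the parity $s(y)=\sin(\pi y)\in\{\pm1\}$, and
$$\psi(x)=\mathbb E[s(Y_1)\mid X_1=x],\qquad\bar\psi(y)=\mathbb E\psi(y+N_1),\qquad\lambda=\sup_{y\in\mathbb R}|\bar\psi(y)|.$$
The functions $s$ and $\psi$ are odd, and $s(Y_1)$ is uniform. The function $\bar\psi$ is $1$-Lipschitz, since $\bar\psi'(y)=\mathbb E[N_1\psi(y+N_1)]$.

Let $K$ be the $2$-periodization of the standard normal density. It is even, and strictly decreasing on $[0,1]$ by the Jacobi triple product. The weight $e^{(|x|-|y|)/R}$ lies between $e^{\pm|x-y|/R}$. Hence, as $R\to\infty$, the function $\psi$ converges uniformly to $\psi_\infty$, where
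$$\psi_\infty(\tfrac12+x)=\frac{K(x)-K(1-x)}{K(x)+K(1-x)}.$$
This expression is even, decreases on $[0,1]$, and changes sign under a unit shift. Also $\sup|\psi_\infty|<1$.

By the Hardy–Littlewood rearrangement inequality on $\mathbb R/2\mathbb Z$, the circular convolution $\psi_\infty*K$ is maximal at $\frac12$. Its value there is
$$\lambda_\infty=\int_0^1\frac{(K(x)-K(1-x))^2}{K(x)+K(1-x)}\,dx>0,$$
and it equals $\lambda_\infty s(y)$ on $\mathbb Z+\frac12$. Fix an absolute $\lambda_1\in(\sup|\psi_\infty|,1)$. Given $w$, we may therefore choose $R$ so that
$$|\psi|\le\lambda_1,\qquad\tfrac12\lambda_\infty\le\lambda\le\lambda_1,\qquad|\bar\psi(y)-\lambda s(y)|\le\frac{\lambda}{2w}\ \text{ on }\mathbb Z+\tfrac12.\tag{3}$$
In particular, $\kappa:=\mathbb E\psi(X_1)^2=\mathbb E[s(Y_1)\bar\psi(Y_1)]$ satisfies $\kappa^w\ge\lambda^w/2$.

**The data.** Under a reference law $P_0$, let the pairs $(Y_i,N_i)$ be independent copies of the above. Write $s=s(Y)$. The law $P$ is $P_0$ conditioned on $\chi_j(s)=1$ for all $j$.

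Every nonempty $S$ has $|\partial S|\ge2$. Hence the $\chi_j(s)$ are independent and uniform under $P_0$, and each $s_i$ remains uniform under $P$. So the density $p_0$ of $X$ under $P_0$ is the product of the marginals of its density $p_X$ under $P$. Bayes' rule gives
$$\frac{p_X(x)}{p_0(x)}=\mathbb E_{P_0}\Big[\prod_j(1+\chi_j(s))\,\Big|\,X=x\Big]=\Xi(\psi(x)).\tag{4}$$

Conditioning on other values of the $\chi_j(s)$ gives the image of $P$ under a change of signs, and sign changes preserve $P_0$. Therefore $T=I_{P_0}((\chi_j(s))_j;X)$. Independence and Pinsker's inequality now give
$$m\log2\ \ge\ T\ \ge\ \sum_jI_{P_0}(\chi_j(s);X)\ \ge\ \tfrac12m\kappa^w\ \ge\ \tfrac14m\lambda^w.\tag{5}$$

Let $V=\log\Xi(\psi(X))$, so that $\mathbb EV=T$. Under $P$, the vector $sX$ has independent coordinates, and $V=\log\Xi(\psi(sX))$ because $s^{\partial S}=1$. Lemma 8 and the Efron–Stein inequality give
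$$\mathbb E|V-T|\le\sqrt d.\tag{6}$$

**Gain requires satisfied checks.** Fix a VAE. We may assume that $\mathcal G\ge0$, so its gap is at most $m\log2$. Define
$$U=\frac{\bar\psi(g(Z))}{\lambda}\in[-1,1]^d,\qquad A=\log\Xi(\lambda U),\qquad G=\log\frac{p(X|Z)}{p_0(X)}-\log\frac{dq(\cdot|X)}{dp}(Z).$$
Then $\mathbb EG=\mathcal G$. By (4) and the multilinearity of $\Xi$,
$$\int\frac{p_X(x)}{p_0(x)}\,p(x|z)\,dx=\Xi\big(\bar\psi(g(z))\big).$$
Integrating against the prior gives $\mathbb Ee^{G-A}\le1$. Likewise $\mathbb Ee^{G-V}\le\iint p(x|z)\,dx\,p(dz)=1$. Thus $\mathbb Ee^{G-\min(A,V)}\le2$, and Jensen's inequality gives $\mathcal G\le\mathbb E\min(A,V)+\log2$.

If $U\notin\mathcal U$, Lemma 8 and (5) give $A\le m\lambda^w(\theta+\lambda^{0.2w})\le8\theta T$. If $U\in\mathcal U$, we use $V\le T+|V-T|$ instead. With (6), this yields
$$\mathcal G\le\big(8\theta+\mathbb P[U\in\mathcal U]\big)T+\sqrt d+1.\tag{7}$$

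**The reconstruction is correlated with the noise.** Put
$$W_1=\langle\psi(X)-\lambda U,\,U\rangle,\qquad W_2=\langle s-\psi(X),\,U\rangle.$$
Under the model's joint law and given $Z$, the variable $W_1$ is a sum of $d$ independent centered terms, each confined to an interval of length $2$. The same holds for $W_2$ under $P_0$, given $(X,\xi)$. The true laws have KL divergence at most $m\log2$ from these two reference laws. By (1) and Markov's inequality, for any absolute $\alpha>0$,
$$\mathbb P\big[|W_1|+|W_2|>\alpha d/2\big]=O(w^{-1/4}).\tag{8}$$

Take $\alpha=\lambda_\infty(1-\lambda_1)/4$, so that $\lambda(1-\lambda)\ge2\alpha$. Let $\zeta=\psi(Y+N)-\bar\psi(Y)$. We have the identity
$$\langle\psi(X)-\lambda s,\,U\rangle=(1-\lambda)\big(\lambda\|U\|^2+W_1\big)-\lambda W_2.$$
By (3), its left side differs from $\langle\zeta,U\rangle$ by at most $d/w$. By Lemma 7(a), outside the event in (8),
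$$U\in\mathcal U\quad\Longrightarrow\quad\langle\zeta,U\rangle\ge\alpha d.$$

**Applying isoperimetry.** Let $C\ge1/(4\lambda\sqrt\rho)$, and let $\mathcal E$ be $(C/\sqrt d,\sqrt d/C)$-stable. Condition on $(Y,\xi)$, which leaves $N$ standard Gaussian. Let $\mathcal A$ be the set of values of $N$ for which $(X,\xi)\in\mathcal E$, $U\in\mathcal U$ and $\langle\zeta,U\rangle\ge\alpha d$.

Since $U$ is a $(1/\lambda)$-Lipschitz function of the reconstruction, Lemma 7(b) applies with $t=C/\sqrt d$. Averaging over $(Y,\xi)$ and using (8),
$$\mathbb P\big[\mathcal E\cap\{U\in\mathcal U\}\big]\le2\theta^{-2}e^{-\alpha C/10}+O(w^{-1/4}).\tag{9}$$
Together with (7), this gives
$$\frac{\mathcal G}T+\mathbb P[\mathcal E]\le1+8\theta+O(w^{-1/4})+2\theta^{-2}e^{-\alpha C/10}+\frac{\sqrt d+1}{T}.$$

Choose $w$ so that the first two errors total at most $\eta/3$. Then choose $C$ so that the third is at most $\eta/3$, and so that $C\ge8\sqrt w\,\lambda^{-w}$ and $C\ge\mathbb EX_1^4$. Then $T\ge d/C$ by (5), and $\mathbb E\|X\|^4\le Cd^2$. For large $d$, the last error is also at most $\eta/3$. ∎

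### A.3 Proof Of Corollary 2

Let $t=C/\sqrt d$. For (i), the complement of the displayed event is $(t,\sqrt d/C)$-stable.

For (iii), the event $\|\xi\|_\infty\le\sqrt{2\log(2k/\eta)}$ has probability at least $1-\eta$. On this event $f(\cdot,\xi)$ is $(d/C^2)$-Lipschitz, so the event is $(t,\sqrt d/C)$-stable.

For (ii), call $x$ *robust* if $R^{(r,\epsilon)}(x)\ge t$. Let $\nu_x$ be the law of $f(x,\xi)$, and let $B(o,r)$ denote a closed ball. For robust $x$, choose a ball $B(o(x),r)$ of maximal $\nu_x$-mass $\beta$. Taking $\delta=0$ shows that $\beta>\epsilon\ge1/2$.

For $\|\delta\|<t$, put $\beta'=\nu_{x+\delta}(B(o(x),2r))$. An $r$-ball centered outside $B(o(x),2r)$ has $\nu_x$-mass at most $1-\beta$. Hence
$$\tfrac12<\beta'\beta+(1-\beta')(1-\beta),$$
which forces $\beta'>1/2$. Suppose that $x,x'$ are robust and $\|x-x'\|\le t$. Applying this bound at their midpoint gives $\|o(x)-o(x')\|\le4r$.

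Let $\mathcal E$ be the event that $x$ is robust and $\nu_x(B(f(x,\xi),2r))>1/2$. For robust $x$, this holds whenever $\|f(x,\xi)-o(x)\|\le r$, and it implies $\|f(x,\xi)-o(x)\|\le3r$. So $\mathcal E$ is $(t,10r)$-stable, and $\mathbb P[\mathcal E]\ge\epsilon\,\mathbb P[X\text{ is robust}]$. Theorem 1 applies. ∎

### A.4 Proof Of Theorem 3

Under $P_0$, let $s$ be uniform on $\{\pm1\}^d$. Given $s$, let the $X_i$ be independent continuous Bernoulli variables with parameters $\vartheta=2\pi s_i$. Let $P$ be $P_0$ conditioned on $\chi_j(s)=1$ for all $j$. Consider a VAE with gap at most $d/C$, where $C\ge2\sqrt w$.

The function $\phi(x)=-2\sin(2\pi x)$ has mean
$$u(\vartheta)=\frac{4\pi\vartheta}{\vartheta^2+4\pi^2}$$
under the parameter $\vartheta$. Thus $|u|\le1$, with equality only at $\pm2\pi$, and $u$ vanishes at infinity. Let $\vartheta=\operatorname{logit}g(Z)$ and $U=u(\vartheta)$.

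Under $P$, the statistic $\bar\chi(\phi(X))$ has mean $1$. Under the model and given $Z$, it has mean $\bar\chi(U)$. Each coordinate affects it by at most $w2^{w+1}/m$. McDiarmid's inequality and (1) give
$$\mathbb E\bar\chi(U)\ge1-C_w\sqrt{1/C+1/d},$$
where $C_w$ depends only on $w$. Since $\bar\chi\le1$, we have $\mathbb P[U\notin\mathcal U]\le\eta/2$ for large $C$.

It remains to prove the analogue of (9). Let $\psi(x)=\mathbb E_{P_0}[s_1|X_1=x]=\tanh(2\pi x-\pi)$, and let $\bar\psi(\vartheta)$ be its mean under $\vartheta$. Then $\bar\psi$ is odd and continuous, and $\lambda:=\bar\psi(2\pi)\in(0,1)$. Put
$$\zeta=\psi(X)-\lambda s,\qquad W_1=\langle\psi(X)-\bar\psi(\vartheta),U\rangle,\qquad W_2=\langle s-\psi(X),U\rangle.$$
The gap is at most $m$, so (8) holds as before. Moreover,
$$\langle\zeta,U\rangle=(1-\lambda)\big(\langle\bar\psi(\vartheta),U\rangle+W_1\big)-\lambda W_2.$$

Suppose that $U\in\mathcal U$. By Lemma 7(a), all but an $o(1)$ fraction of the $\vartheta_i$ are within $o(1)$ of $\pm2\pi$, where $o(1)$ refers to $w\to\infty$. Hence $\langle\bar\psi(\vartheta),U\rangle=(\lambda+o(1))d$. With $\alpha=\lambda(1-\lambda)/2$, we get $\langle\zeta,U\rangle\ge\alpha d$ outside the event in (8).

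Given $s$, the quantile transform writes each $X_i$ as a $C_1$-Lipschitz function of a standard Gaussian. The constant $C_1$ is absolute, because the two densities are bounded below on $[0,1]$.

The function $u\circ\operatorname{logit}$ extends continuously to $[0,1]$. So, for some $\Lambda=\Lambda(w)$, changing its argument by $\Delta$ changes its value by at most $\sqrt\rho+\Lambda|\Delta|$. For large $C$, moving the reconstruction by $\sqrt d/C$ therefore moves $U$ by at most $4\sqrt{\rho d}$.

Given $(s,\xi)$, Lemma 7(b) now applies with $t=C/(C_1\sqrt d)$. This proves (9) with $C/C_1$ in place of $C$. Choosing $w$ and then $C$ makes its right side at most $\eta/2$. Hence $\mathbb P[\mathcal E]\le\eta$. ∎

### A.5 Encoding Into A Gaussian Prior

When $\sigma\equiv1$, the KL term of a Lipschitz-VAE at $x$ is $\|\mu(x)\|^2/2$. The next lemma makes this term close to an ideal code length. Let $\mathcal B$ be the centered ball of radius $\sqrt d$ in $\mathbb R^d$.

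**Lemma 9 (Modulation).** *Let $L\ge2$ and $\tau=\sqrt d/L\ge1$. Let $\pi$ be a finitely supported distribution on $\mathcal B$. There are $k=O(dL^2\log^2L)$, a $5L$-Lipschitz map $\mu:\mathbb R^d\to\mathbb R^k$ and an $L$-Lipschitz map $g:\mathbb R^k\to\mathcal B$ such that:*

*(a) $\|\mu(x)\|\le\sqrt{2\log(1/\pi(y))}+5L\|x-y\|+O(\tau)$ for all $x$ and all $y$ in the support of $\pi$;*

*(b) for each $x\in\mathcal B$, $\|g(\mu(x)+\xi)-x\|=O(\tau\log L)$ with probability at least $1-2e^{-\tau^2/2}$.*

*Proof.* Take a $(\tau/L^2)$-net $\mathcal V\subset\mathcal B$ of size at most $(3L^3)^d$. Move the mass of $\pi$ to nearest net points, and average the result with the uniform distribution on $\mathcal V$. Call this $\pi'$, and put $\ell(v)=\sqrt{2\log(1/\pi'(v))}$. For $x\in\mathcal V$, define
$$A(x)=10\tau+\min_{v\in\mathcal V}\big(\ell(v)+L\|x-v\|\big),$$
and let $v(x)$ be a minimizer. The function $A$ is $L$-Lipschitz and is at most $A_*=20\sqrt{d\log L}$. With $\Delta=A_*/L$, we have $\|x-v(x)\|\le\Delta$.

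*The encoder.* The Gaussian kernel is positive semidefinite. Applying Johnson–Lindenstrauss to its feature vectors and the origin, and then normalizing, gives unit vectors $e_v\in\mathbb R^k$ with
$$\Big|\langle e_u,e_v\rangle-e^{-\|u-v\|^2/(2\Delta^2)}\Big|\le\frac{\tau}{A_*},\qquad\|e_u-e_v\|\le\frac{4\|u-v\|}{\Delta}.$$
The map $\mu(x)=A(x)e_x$ is $5L$-Lipschitz on $\mathcal V$. Extend it by Kirszbraun's theorem. Part (a) follows from the bound $A\le10\tau+\ell$ at the net point nearest to $y$.

*The decoder.* Call $z=\mu(x)+\xi$ *typical* for $x\in\mathcal V$ if $\langle\xi,e_{v(x)}\rangle\ge-\tau$ and $\langle\xi,e_v\rangle\le\ell(v)+\tau$ for all $v$. Since $\sum_ve^{-\ell(v)^2/2}=1$, this has probability at least $1-2e^{-\tau^2/2}$.

Let $z,z'$ be typical for $x,x'$, and let $v=v(x)$. Then
$$\langle z,e_v\rangle\ge A(x)\Big(1-\frac{\|x-v\|^2}{2\Delta^2}\Big)-2\tau\ge A(x)-\frac L2\|x-v\|-2\tau\ge\ell(v)+8\tau.$$
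Put $r_0=\Delta\big(1+\sqrt{2\log(A_*/\tau)}\big)=O(\tau\log L)$. If $\|x-x'\|\ge r_0$, then $\langle e_{x'},e_v\rangle\le2\tau/A_*$, and so $\langle z',e_v\rangle\le\ell(v)+3\tau$. In that case $L\|z-z'\|\ge5\sqrt d\ge\|x-x'\|$. In all cases, therefore,
$$\|x-x'\|^2\le L^2\|z-z'\|^2+r_0^2.$$

Give each typical pair $(z,x)$ its own vector $o_{z,x}$ from an orthonormal family. The map $(z,\,r_0o_{z,x}/L)\mapsto x$ is then $L$-Lipschitz. Extend it, and let $g(z)$ be the projection onto $\mathcal B$ of its value at $(z,0)$. For typical pairs, $\|g(z)-x\|\le r_0$. This proves (b) on $\mathcal V$. For other $x\in\mathcal B$, passing to the nearest net point changes $g(\mu(x)+\xi)$ by at most $5\tau$. ∎

### A.6 Proof Of Theorem 4

Write $-\mathcal L=\frac d2\log2\pi+J$, where $J$ is the expected KL term plus half the mean squared error. We may assume that $J\le\sqrt B\,d/2$, since the VAE with $\mu=0$ and $g=0$ achieves this. Below, $O(\cdot)$ may depend on $B$.

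**A finite codebook.** Project $\mathbb E[X|Z]$ onto the ball $D\mathcal B$, and round it to a fine finite net of that ball. Call the result $Y_0$, and its law $\pi_0$. By the fourth moment bound, the projection has mean squared displacement at most $Bd/D^2$. Also $I(X;Y_0)$ is at most the expected KL term. So, for large $D$,
$$I(X;Y_0)+\tfrac12\mathbb E\|X-Y_0\|^2\le J+\eta d/4.$$

Now draw $Y$ from the channel $P(y|x)\propto\pi_0(y)e^{-\|x-y\|^2/2}$. For each $x$, this channel minimizes the KL divergence from $\pi_0$ plus half the mean squared error. The same bound therefore holds for $Y$.

**A Lipschitz quantizer.** Let $W=(W_y)$ be independent unit exponential variables, and set
$$F(x)=\arg\max_y\big(\log\pi_0(y)-\tfrac12\|x-y\|^2-\log W_y\big).$$
Li and El Gamal (2018, Theorem 1 and Remark 1) show that $(X,F(X))$ has the law of $(X,Y)$ and that, measured in bits, the conditional entropy of $F(X)$ given $W$ is at most $I(X;Y)+\log_2(I(X;Y)+1)+4$. Call this entropy $H$, in nats. Then $H\le I(X;Y)+O(\log d)=O(d)$.

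Let $\mathcal D$ be the set of $x$ at which the maximizer wins by at least $\gamma$. A point $y$ with $P(y|x)=p_y$ wins by at least $\gamma$ with probability
$$\frac{p_ye^{-\gamma}}{p_ye^{-\gamma}+1-p_y}\ge p_ye^{-\gamma}.$$
Hence $\mathbb P[X\notin\mathcal D]\le\gamma$.

Suppose that $x,x'\in\mathcal D$ have different winners $y,y'$. Adding the two margin inequalities gives $\langle x-x',y-y'\rangle\ge2\gamma$. Since $\|y-y'\|^2\le4D^2d$, the map $F$ is $(2D^2d/\gamma)$-Lipschitz on $\mathcal D$. Extend it to $\tilde F:\mathbb R^d\to D\mathcal B$ with the same constant. Then $\|\tilde F-F\|\le2D\sqrt d\,\mathbf 1_{\mathcal D^c}$.

**The VAE.** For each $W$, apply Lemma 9 to the conditional law of $F(X)/D$. Use the encoder mean $\mu(\tilde F(x)/D)$ and the decoder $Dg$. Average the resulting bounds over $W$. By Minkowski's inequality, the expected KL term is at most
$$\Big(\sqrt H+O\big(L\sqrt{\gamma d}+\sqrt d/L\big)\Big)^2.$$
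For large $d$, the root mean squared error is at most
$$\big(\mathbb E\|X-Y\|^2\big)^{1/2}+O\big(D\sqrt{\gamma d}+D\sqrt d\,\log L/L\big).$$

Choose $L$ large and then $\gamma$ small, depending only on $B$ and $\eta$. The averaged bound on the KL term plus half the mean squared error is then at most $J+\eta d$. Some value of $W$ does at least as well. For that value, $a\le DL$, $b\le10LDd/\gamma$ and $k=O(dL^2\log^2L)$. ∎

### A.7 Proof Of Theorem 5

Apply Lemma 9 to the data distribution with $L=M/5$, so that $\tau^2=25d/M^2\ge25M$. Let the encoder first project its input onto $[0,1]^d\subset\mathcal B$. Clip each coordinate of $g$ to $[1/L,1-1/L]$. Neither operation increases a Lipschitz constant.

By part (a) and the bound $h(X)\le d\log2$, the expected KL term is at most $h(X)+O(d/L)$. By part (b), the reconstruction lies within $O(\sqrt d\log L/L)$ of the projected input, except with probability $2e^{-\tau^2/2}$. Hence
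$$\mathbb E\|f(X,\xi)-X\|_1=O(d\log L/L).$$
Since $-\log(1-u)\le2u\log L$ on $[0,1-1/L]$, the expected cross-entropy is $O(d\log^2L/L)$. This bounds the gap.

Finally, apply the reconstruction bound at both $x$ and $x+\delta$. With probability at least $1-4e^{-d/M^2}$,
$$\|f(x+\delta,\xi')-f(x,\xi)\|\le\|\delta\|+O(\sqrt d\log M/M),$$
which gives the margin. ∎
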